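# A Sharp Existence Threshold For Empirical Likelihood Weights Under Independence Constraints In Structural Equation Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this article, we determine how many independence constraints the empirical likelihood (EL)-weighted estimator in a structural equation model can carry before it ceases to exist. The constraints are $m^2$ products of cosines, evaluated at the empirical distribution functions of a residual and of the covariate vector. We show that existence has a sharp threshold at $An=m^2\log m$. The constant $A\in[4,2\pi]$ is the infimum of the area on which a bandlimited function with negative integral is negative. Under mild conditions, the threshold does not depend on the law or dimension of the covariate, or on the estimation of nuisance parameters. With several covariates, the weights can exist and yet give inconsistent estimators. With one covariate, adding the $2m$ marginal constraints exactly doubles the required sample size. This also gives the sharp threshold for positive cosine cubature on uniform random nodes in the square.

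## 1. Introduction

A structural equation model (SEM) prescribes the covariance matrix of an observed vector $\mathbf Z$ up to a parameter. The parameter is usually estimated by minimizing a discrepancy between this matrix and the sample covariance matrix, which gives the minimum discrepancy function (MDF) estimator. Consider i.i.d. observations $\mathbf Z_j=(\mathbf Y_j^\top,\mathbf X_j^\top)^\top$, $j=1,\dots,n$, from
$$\mathbf Y=\mathbf B\mathbf Y+\Gamma\mathbf X+\boldsymbol\epsilon,\tag{1.1}$$
where $\boldsymbol\epsilon$ is independent of $\mathbf X$.

Wang and Peng (2023) [22] proposed to use this independence by reweighting the sample. Let $\varepsilon=\mathbf a^\top\boldsymbol\epsilon$ for a known vector $\mathbf a$, and let $\hat\varepsilon_j$ be the corresponding residuals. Write $F,G$ for the distribution functions of $\varepsilon,\mathbf X$, and $F_n,G_n$ for the empirical distribution functions of the residuals and covariates. With $\Phi_m(t)=\sqrt2(\cos\pi t,\dots,\cos m\pi t)^\top$, their constraint vectors are
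$$\hat{\mathbf u}_j=\Phi_m(\hat S_j)\otimes\Phi_m(\hat T_j),\qquad \hat S_j=F_n(\hat\varepsilon_j),\quad \hat T_j=G_n(\mathbf X_j).\tag{1.2}$$
The EL-weighted MDF estimator is computed from the sample covariance matrix with weights
$$\hat w_j=\frac1n\,\frac1{1+\hat{\boldsymbol\zeta}^\top\hat{\mathbf u}_j}>0,\qquad \sum_{j=1}^n\hat w_j\hat{\mathbf u}_j=0.\tag{1.3}$$
There is a unique such $\hat{\boldsymbol\zeta}$ exactly when the origin is interior to the convex hull of the $\hat{\mathbf u}_j$. We then say that *the EL-weights exist*.

The limit theory in [22] assumes $m^{12}=o(n)$, whereas the simulations there go up to $m^2=25$ constraints with $n=30$. How large can $m$ be before the estimator ceases to exist? Three features of (1.2) bear on the answer. Only mixed moments are constrained, so the margins of the weighted sample are free. The variable $G(\mathbf X)$ is generally not uniform, and its density can vanish or be unbounded. Finally, the $\hat{\mathbf u}_j$ are estimated and hence dependent.

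Empirical likelihood with a fixed number of constraints was developed by Owen (1990) [16] and Qin and Lawless (1994) [18]. Growing numbers were treated by Hjort et al. (2009) [9], Chen et al. (2009) [3] and Peng and Schick (2013) [17]. The existence lemma of Peng and Schick, which is used in [22], covers $m^4=o(n)$ for known constraints with well-conditioned dispersion matrices. Shen and Xu (2026) [20] proved existence for $o((n/\log n)^{2/3})$ uniformly sub-Gaussian constraints. Trigonometric constraints are not of this kind.

For symmetric laws in general position, Wendel (1962) [23] showed that the transition occurs at two observations per constraint. Wagner and Welzl (2001) [21] showed that no absolutely continuous law does better. For arbitrary i.i.d. vectors, Hayakawa et al. (2023) [8] determined the required sample size from the Tukey depth, up to a factor of the order of the dimension.

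The question is also related to positive cubature. Mesh-norm arguments like those of Mhaskar et al. (2001) [13] show that a large multiple of $m^2\log m$ uniform nodes is enough. See Migliorati and Nobile (2022) [14] and Neumayer et al. (2026) [15] for random nodes and general function spaces. In the other direction, test functions with a small negative set bound the gaps of a positive rule; see Yudin (1995) [24] and Kunis (2026) [11]. We use this idea too. To our knowledge, matching constants have not been obtained for random cubature in the square, and no threshold has been given for (1.2).

We prove that the largest admissible number of constraints is $m^2\sim2An/\log n$, where $A$ is an absolute constant. Section 2 states the results under general conditions. Section 3 verifies the conditions in SEM and gives examples. Section 4 contains the proofs.

## 2. The main results

Let $(S_j,T_j,M_j)$, $j\ge1$, be i.i.d. copies of $(S,T,M)$. In the SEM, $S=F(\varepsilon)$, $T=G(\mathbf X)$, and $M$ bounds the regressors. Let $d(t)$ be the distance from $t$ to the nearest integer. We impose the following conditions.

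**(C1)** $S$ is uniform on $[0,1]$ and independent of $(T,M)$, and $M\ge1$ has moments of all orders.

**(C2)** $T$ has a continuous density $k$ on $(0,1)$, and $\kappa(t):=k(t)E(M^2\mid T=t)\le C\,d(t)^{-1/100}$ for some constant $C$.

**(C3)** $\hat S_j,\hat T_j$ are random variables in $[0,1]$ such that
$$\max_{j\le n}\frac{|\hat S_j-S_j|}{M_j}+\max_{j\le n}\frac{|\hat T_j-T_j|}{(d(T_j)\vee n^{-1})^{1/4}}=O_p(n^{-1/2}).$$

The exponent in (C2) is there to admit logarithmic singularities. The density may vanish, so no conditioning of the dispersion matrices is assumed. Known constraints, with $\hat S_j=S_j$ and $\hat T_j=T_j$, are included.

Let $\mathcal B$ be the set of real, continuous, integrable functions $g$ on $\mathbb R^2$ whose spectrum lies in $[-\pi,\pi]^2$. Here the spectrum is the support of $\xi\mapsto\int g(z)e^{-\mathrm i\xi^\top z}dz$. Writing $|\cdot|$ for the area of a set, define
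$$A=\inf\Big\{|\{g<0\}|:\ g\in\mathcal B,\ \int g<0\Big\},\qquad \rho_n=\frac{An}{m^2\log m},\tag{2.1}$$
where $m=m_n\ge2$. Lemma 4.1 shows that $4\le A\le2\pi$.

Put $\hat{\mathbf u}_j=\Phi_m(\hat S_j)\otimes\Phi_m(\hat T_j)$, and call a probability vector $\mathbf w$ *feasible* if $\sum_jw_j\hat{\mathbf u}_j=0$.

**Theorem 2.1.** *Assume (C1)–(C3).*

*(a) If $\liminf\rho_n>1$, then the EL-weights exist with probability tending to one.*

*(b) If $\limsup\rho_n<1$, then with probability tending to one there is no feasible vector.*

Part (b) excludes every method with nonnegative weights, including that of Haberman (1984) [7]. The density $k$ does not enter the threshold, but it does restrict where the weights can go.

**Theorem 2.2.** *Assume (C1)–(C3) and $\limsup\rho_n\le\rho<\infty$. Let $J$ be a compact subset of $\{t\in(0,1):\rho k(t)<1\}$. Then, with $\sup\emptyset=0$,*
$$\sup_{\mathbf w\ \mathrm{feasible}}\ \sum_{j=1}^nw_j\mathbf 1[T_j\in J]=o_p(1).$$

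Thus if $\rho_n\to\rho>1$ and such a $J$ has $P(T\in J)>0$, the EL-weighted estimator of $P(T\in J)$ exists but converges to zero.

We next add the $2m$ marginal constraints, replacing $\hat{\mathbf u}_j$ by $(\Phi_m(\hat S_j)^\top,\Phi_m(\hat T_j)^\top,\hat{\mathbf u}_j^\top)^\top$. A feasible vector is then a nonnegative cubature rule on $[0,1]^2$ that is exact for cosine polynomials of degree at most $m$ in each variable.

**Theorem 2.3.** *Assume (C1)–(C3) with $k=1$ and $M=1$. For the enlarged constraints, the conclusion of Theorem 2.1(a) holds if $\liminf\rho_n>2$, and that of Theorem 2.1(b) holds if $\limsup\rho_n<2$.*

**Remark 2.1.** The thresholds can be understood as follows. A given region of probability $A/m^2$ contains no observation with probability about $m^{-\rho_n}$. Cubature fails once such a hole occurs at one of about $m^2$ places. With free margins the weights can avoid a few holes, and failure sets in when a typical strip $\{|t-t_0|\le1/m\}$, which has about $m$ places, contains one. The density $k$ drops out because a polynomial can oscillate faster in one region at the cost of oscillating more slowly in another.

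**Remark 2.2.** Problem (2.1) is a variant of that of Logan (1983) [12], with the area of the negative set in place of its radius. See Berdysheva (1999) [2] and Gorbachev et al. (2020) [6] for the radius problem in several variables. Edwin (2026) [4] poses a measure version of the related sign uncertainty problem. We have not determined $A$ exactly, and we do not prove a converse to Theorem 2.2.

## 3. The existence of EL-weighted MDF estimators

### 3.1. Examples

Suppose that the free coefficients in (1.1) are estimated at the rate $n^{-1/2}$. Let $\mathbf V$ collect the regressors whose coefficients are estimated in forming $\hat\varepsilon_j$. Then $|\hat\varepsilon_j-\varepsilon_j|\le O_p(n^{-1/2})\|\mathbf V_j\|$ uniformly in $j$. We assume:

**(S)** $\varepsilon$ has a bounded density. There is a variable $M\ge1+\|\mathbf V\|$ with moments of all orders such that $(\mathbf X,M)$ is independent of $\varepsilon$.

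**Example 1.** If $\mathbf Z$ is bounded, take $M$ constant. If $\mathbf Z$ has all moments and $\mathbf B$ is known, take $M=1+\|\mathbf X\|$. If $\mathbf Z$ has all moments, the model is recursive with mutually independent errors, and $\mathbf a$ is the $i$th coordinate vector, take $M$ to be a multiple of $1+\|\mathbf X\|+\sum_{l<i}|\epsilon_l|$. In each case
$$E(M^2\mid T)\le C\{1+E(\|\mathbf X\|^2\mid T)\}.$$

**Example 2.** The law of $T=G(\mathbf X)$ is the Kendall distribution; see Barbe et al. (1996) [1]. Let $\mathbf X$ have $c$ independent continuous components with exponentially bounded tails. Then $T$ is a product of $c$ independent uniform variables, with density
$$k_c(t)=\frac{\log^{c-1}(1/t)}{(c-1)!}.$$
The marginal quantile functions are $O(\log(1/d(u)))$. With $M$ as in Example 1, this gives (C2) for $c=1$. For $c\ge2$, (C2) follows from
$$k_c(t)E(\|\mathbf X\|^2\mid T=t)\le C\int_t^1\log^2\frac1{d(u)}\,k_{c-1}(t/u)\,\frac{du}u\le C'\log^{c+1}(e/t).$$

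For $c\ge2$ the density tends to zero at $t=1$. Theorem 2.2 therefore gives inconsistency whenever $\rho_n$ is bounded, however large the bound. For $c=2$ it applies to compact subsets of $(e^{-1/\rho},1)$. The probability of this interval tends to $1-2/e$ as $\rho\downarrow1$. Just above the existence threshold, more than a quarter of the sample thus receives a vanishing total weight.

### 3.2. The asymptotic properties

Let $m_n^*$ be the largest $m$ for which the weights (1.3) exist, with $m_n^*=0$ if there is none.

**Theorem 3.1.** *Assume (S) and (C2). Then (C1) and (C3) hold for (1.2). Consequently,*
$$(m_n^*)^2\,\frac{\log n}{n}\to2A\quad\text{in probability}.$$

*Proof.* Condition (C1) is clear. For a fixed $L$, put $h=Ln^{-1/2}$. On the event that $|\hat\varepsilon_j-\varepsilon_j|\le hM_j$ for all $j$, the function $F_n$ lies between the empirical distribution functions of the two samples $\varepsilon_j\pm hM_j$. These are uniformly within $O_p(n^{-1/2})$ of their expectations, which differ from $F$ by at most $h\|F'\|_\infty EM$. The event has probability close to one for large $L$. Hence $\|F_n-F\|_\infty=O_p(n^{-1/2})$, and the first half of (C3) follows because $F$ is Lipschitz.

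For the second half we use a maximal inequality; see Giné and Koltchinskii (2006) [5]. For a suitably measurable VC class of sets, the empirical measure $P_n$ and $0<u\le1$,
$$E\sup_{P(D)\le u}|P_n(D)-P(D)|\le C\Big\{\sqrt{u\log(e/u)/n}+\log(e/u)/n\Big\}.$$
Apply this to the lower orthants and their complements, divide by $u^{1/4}$, and sum over dyadic $u\in[1/n,1]$. The sum is $O(n^{-1/2})$. Thus $\sup|G_n-G|/(d(G)\vee n^{-1})^{1/4}=O_p(n^{-1/2})$, which proves (C3).

Existence for $m$ implies existence for all smaller $m$. If $m^2\sim2An/(\rho\log n)$, then $\rho_n\to\rho$. The last assertion now follows from Theorem 2.1. ∎

**Remark 3.1.** The theorem is asymptotic, and for moderate $n$ the bound of [21] is more restrictive. It states that the convex hull of $n$ i.i.d. absolutely continuous vectors in $\mathbb R^p$ contains the origin with probability at most $P(\mathrm{Bin}(n-1,1/2)\ge p)$. Containing the origin in the interior is an open condition, so by smoothing this event obeys the bound under every law. For $n=30$, $m=5$ and known constraints, the EL-weights therefore exist with probability less than $6\times10^{-5}$.

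## 4. Proofs

We establish four lemmas and then deduce the theorems of Section 2.

Feasibility and existence are preserved when $m$ decreases. We may therefore change $m$ in the unfavorable direction and assume that $\rho_n\to\rho\in(0,\infty)$, with $\rho$ on the stated side of the threshold. For Theorem 2.2, first enlarge $\rho$ slightly. Thus $m\asymp(n/\log n)^{1/2}$ throughout. Positive constants $c,C$ do not depend on $n$.

Let $\mathbb T=\mathbb R/2\mathbb Z$. Let $\mathcal T_m$ consist of the real functions in the span of $e^{\mathrm i\pi(ps+qt)}$, $|p|,|q|\le m$. Averages over $s\in\mathbb T$, over $t\in\mathbb T$, and over all variables are written $\langle f\rangle_s$, $\langle f\rangle_t$ and $\langle f\rangle$. Extend $k$ and $\kappa$ to even functions on $\mathbb T$.

The *reflected sample* consists of the points $(\pm\hat S_j,\pm\hat T_j)\in\mathbb T^2$. Give each of these four points mass $w_j/4$, and write $\mathbf w(f)$ for the resulting integral. A feasible $\mathbf w$ annihilates $e^{\mathrm i\pi(ps+qt)}$ for $1\le|p|,|q|\le m$. Hence
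$$\mathbf w(f)=\mathbf w(\langle f\rangle_s)+\mathbf w(\langle f\rangle_t)-\langle f\rangle,\qquad f\in\mathcal T_m.\tag{4.1}$$

Fix a nonnegative Schwartz function $\chi\in\mathcal B$ with $\chi(0)=1$, and put $\chi_\delta(z)=\chi(\delta z)$.

**Lemma 4.1.** *(a) $4\le A\le2\pi$.*

*(b) If $g\in\mathcal B$ is not identically zero and $\int g\le0$, then $|\{g<0\}|\ge A$.*

*(c) For every $A_1>A$ there is a Schwartz function $g\in\mathcal B$ with $\int g=-1$ that is nonnegative outside a compact set $H$ with $|H|<A_1$.*

*Proof.* (a) The Fourier transform of $g\in\mathcal B$ is continuous, so it vanishes on $\pi\mathbb Z^2\setminus\{0\}$. Poisson summation gives $4\sum_{v\in2\mathbb Z^2}g(z+v)=\int g$ a.e. If $\int g<0$, then $\{g<0\}$ meets almost every coset of $2\mathbb Z^2$ and has area at least 4.

For the upper bound we use the classical test function of the radius problem (cf. [2]). Let $\ell(x)=\cos^2(\pi x/2)/(1-x^2)^2$. Both $\ell$ and $(x^2-1)\ell$ are integrable with spectrum in $[-\pi,\pi]$. The latter vanishes at all odd integers, so its integral is zero by Poisson summation. For $\eta>0$, the function
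$$g_\eta(x,y)=(x^2+y^2-2-\eta)\ell(x)\ell(y)$$
therefore belongs to $\mathcal B$ and has negative integral. Its negative set has area $\pi(2+\eta)$.

(b) For $\delta>0$, the function $g+\delta g_1$ has negative integral. Its negative set is contained in
$$\{g<0\}\cup\{z:\|z\|^2\le3,\ 0\le g(z)\le\delta\|g_1\|_\infty\}.$$
As $\delta\downarrow0$ the second set decreases to a subset of $\{g=0\}$. This is a null set because $g$ is analytic.

(c) Take $g_*\in\mathcal B$ with $\int g_*<0$ and $|\{g_*<0\}|<A_1$. For small $\delta$, and then small $\eta$, the function $(g_*+\eta)\chi_\delta$ has negative integral. It is Schwartz because all derivatives of $g_*$ are bounded. It is nonnegative outside the compact set $\{g_*\le-\eta\}$. Dilate it by $1+\delta$ and normalize. ∎

For $z=(x,y)\in\mathbb C^2$ write $|\mathrm{Im}\,z|=|\mathrm{Im}\,x|+|\mathrm{Im}\,y|$. Negative sets of entire functions are taken in $\mathbb R^2$.

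**Lemma 4.2.** *Let $\sigma\ge\pi$, $0<A_0<A\pi^2/\sigma^2$ and $Y_n\to\infty$. Let $\Psi_{n,v}$ be entire functions on $\mathbb C^2$, real on $\mathbb R^2$, that depend continuously on a point $v$ of a torus. Writing $E_v$ for the average over $v$, suppose that*
$$E_v|\Psi_{n,v}(0)|=1,\qquad E_v\Psi_{n,v}=0\ \text{on }\mathbb R^2,\qquad E_v|\Psi_{n,v}(z)|\le Ce^{\sigma|\mathrm{Im}\,z|}\ \text{for }\|z\|\le Y_n.$$
*Then along a subsequence there are $v_n$ and $c_n>0$ such that $c_n\Psi_{n,v_n}$ converges locally uniformly to an entire function $\phi$ with $|\{\phi<0\}|>A_0$.*

*Proof.* Choose $\delta>0$ with $A_0(\sigma+\pi\delta)^2<A\pi^2$. Define the Lebesgue integrals
$$I(\phi)=\int_{\mathbb R^2}\phi\chi_\delta,\qquad L(\phi)=\int_{\mathbb C^2}|\phi(z)|e^{-\sigma|\mathrm{Im}\,z|}(1+\|z\|)^{-5}.$$
Let $I_n$ and $L_n$ be the same integrals restricted to $\|z\|\le Y_n-1$ and $\|z\|\le Y_n$, respectively. The mean value inequality gives
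$$|\phi(z)|\le CL_n(\phi)(1+\|z\|)^5e^{\sigma|\mathrm{Im}\,z|},\qquad\|z\|\le Y_n-1.\tag{4.2}$$

Suppose that $\phi\not\equiv0$ and $L(\phi)<\infty$. By (4.2) and the Paley–Wiener–Schwartz theorem, $\phi\chi_\delta$ is a nonzero integrable function with spectrum in $[-\sigma-\pi\delta,\sigma+\pi\delta]^2$. After a dilation, Lemma 4.1(b) shows that
$$|\{\phi<0\}|\le A_0\quad\Longrightarrow\quad I(\phi)>0.\tag{4.3}$$

By assumption, $E_vL_n(\Psi_{n,v})\le\Lambda$ for a constant $\Lambda$. Let $\mathcal K$ be the set of entire functions, real on $\mathbb R^2$, with $|\phi(0)|=1$, $L(\phi)\le2\Lambda$ and $|\{\phi<0\}|\le A_0$. By (4.2), Montel's theorem and Fatou's lemma, $\mathcal K$ is compact under locally uniform convergence. By dominated convergence, $I$ is continuous on $\mathcal K$. So (4.3) gives an $\eta>0$ with $I>\eta$ on $\mathcal K$.

Averaging over $v$ shows that some $\phi_n=\Psi_{n,v_n}$ satisfies
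$$I_n(\phi_n)/\eta+L_n(\phi_n)/(2\Lambda)<|\phi_n(0)|.$$
The number $|\phi_n(0)|+I_n(\phi_n)^-/\eta$ is then positive, where $x^-=\max(-x,0)$. Rescale $\phi_n$ to make it equal to one. We obtain $L_n(\phi_n)\le2\Lambda$ and $I_n(\phi_n)\le\eta$. By (4.2), a subsequence converges to a function $\phi$ with
$$L(\phi)\le2\Lambda,\qquad I(\phi)\le\eta,\qquad|\phi(0)|+I(\phi)^-/\eta=1.$$
In particular $\phi\not\equiv0$. If $|\{\phi<0\}|\le A_0$, then (4.3) forces $|\phi(0)|=1$. Hence $\phi\in\mathcal K$, which contradicts $I(\phi)\le\eta$. ∎

The next lemma redistributes the oscillations of a trigonometric polynomial according to $k$. Its ingredients, Blaschke products and Christoffel functions, are classical.

**Lemma 4.3.** *Assume (C2) and fix $0<\delta<1/2$. For large $n$ there are an integer $\mu\asymp m$, a smooth odd function $\Theta$ with $\Theta(t+2)=\Theta(t)+2\mu$, and a trigonometric polynomial $\omega(t)$ of degree at most $m$, with the following properties.*

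*(a) $\Theta'\ge cm$, and $|\Theta(t')-\Theta(t)|\le Cm|t'-t|(d(t)\vee n^{-1})^{-1/4}$ for all $t,t'$.*

*(b) $0<\omega\le C$ and $\langle\omega\rangle=1$.*

*(c) For each integer $|q|\le\mu$ there is a function $e_q$ such that $\omega e_q$ is a trigonometric polynomial of degree at most $m$ and $|e_q-e^{\mathrm i\pi q\Theta/\mu}|\le m^{-10}$.*

*(d) If $d(t)\ge n^{-2}$, then $\Theta'(t)\ge(1-2\delta)mk(t)$ and $\Theta'(t)\ge cm\kappa(t)$.*

*Proof.* Put $k_1=k+\delta_1d^{-1/100}$, with $\delta_1$ chosen so that $\langle k_1\rangle=1+\delta$. Then $c\le k_1\le Cd^{-1/100}$ and $\kappa\le Ck_1$. Set
$$b(t)=\sup\{k_1(u):|u-t|\le m^{-1/5},\ d(u)\ge n^{-2}\}.$$
We have $b\le Cn^{1/50}\le Cm^{1/20}$. Treating $d(t)\le2m^{-1/5}$ and $d(t)>2m^{-1/5}$ separately gives $b\le Cd^{-1/4}$. Dominated convergence yields $\langle b\rangle\to1+\delta$.

Let $N=\lceil m^{1/2}\rceil$, $r=1-m^{-1/4}$, $D=\lfloor(1-\delta)m/N\rfloor$ and $\mu=ND$. Divide $[-1,1]$ into $N$ intervals of equal $b$-mass, and let $t_1,\dots,t_N$ be their $b$-medians. These points are symmetric about zero. With $z=e^{\mathrm i\pi t}$, $z_\nu=re^{\mathrm i\pi t_\nu}$ and principal arguments, define
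$$Q(z)=\prod_{\nu=1}^N(1-\bar z_\nu z),\qquad\theta(t)=Nt-\frac2\pi\sum_{\nu=1}^N\arg(1-\bar z_\nu z),\qquad\Theta=D\theta.$$
Then $\theta$ is odd and $e^{\mathrm i\pi\theta}=z^N\overline{Q(z)}/Q(z)$. Moreover $\theta'(t)=\sum_\nu P_r(t-t_\nu)$, where $P_r(t)=(1-r^2)/|1-re^{\mathrm i\pi t}|^2$ is the Poisson kernel. The variation of $P_r$ over a period is $O(m^{1/4})$. Hence, uniformly in $t$,
$$\Theta'(t)/\mu=\langle P_r(t-\cdot)\,b\rangle/\langle b\rangle+O(m^{-1/4}).\tag{4.4}$$

A proportion $1-o(1)$ of the mass of $P_r$ lies within $m^{-1/5}$ of zero. For $d(t)\ge n^{-2}$, the right side of (4.4) is therefore at least $(1-o(1))k_1(t)/(1+\delta)$. Since $(1-\delta)/(1+\delta)>1-2\delta$, this proves (d). Also $b\ge c$ gives $\Theta'\ge cm$.

The average of $d^{-1/4}$ over any interval containing $t$ is at most $Cd(t)^{-1/4}$. A Poisson integral is a mixture of such averages, so (4.4) gives $\Theta'\le Cm\min(d^{-1/4},n^{1/4})$. Averaging once more proves (a).

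Put $\omega_0=|Q|^{2D}$. For integers $|l|\le D$, the function
$$\omega_0e^{\mathrm i\pi l\theta}=z^{Nl}\,\overline Q^{\,D+l}Q^{D-l}$$
is a trigonometric polynomial of degree at most $\mu$. Write $q=lN+j$ with $|l|\le D$ and $0\le j<N$. Then
$$e^{\mathrm i\pi q\Theta/\mu}=e^{\mathrm i\pi l\theta}W_j(z),\qquad W_j(z)=z^j\prod_{\nu=1}^N(1-z_\nu/z)^{j/N}(1-\bar z_\nu z)^{-j/N}.$$
The function $W_j$ is holomorphic on $r<|z|<1/r$, and $|W_j|\le m^N$ on $|z|=r^{\pm1/2}$ for large $n$. Its Laurent coefficient of order $p$ is thus at most $m^Nr^{|p|/2}$ in modulus. Define $e_q$ by truncating the series of $W_j$ to $|p|\le m^{4/5}$. The error is at most
$$Cm^{N+1/4}\exp(-m^{11/20}/2)\le m^{-10},$$
and $\omega_0e_q$ has degree at most $\mu+m^{4/5}$.

Finally, let $m_0=\lfloor\delta m/2\rfloor$. Let $\varphi_0,\dots,\varphi_{m_0}$ be an orthonormal basis of the polynomials in $z$ of degree at most $m_0$, for the inner product $\langle\omega_0\varphi\bar\psi\rangle$. Set
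$$\omega=\frac{\omega_0}{m_0+1}\sum_{i=0}^{m_0}|\varphi_i|^2.$$
This function is positive with mean one. Property (c) holds because $\mu+m^{4/5}+m_0\le m$.

At any given point, $\sum_i|\varphi_i|^2=|\varphi|^2$ for some $\varphi$ of unit norm in the span. The function $\omega_0|\varphi|^2$ is a nonnegative trigonometric polynomial of degree at most $m$ and mean one, so it is bounded by $2m+1$. Thus $\omega\le6/\delta$. ∎

The *trivial choice* $\Theta(t)=mt$, $\mu=m$, $\omega=1$ also satisfies (a)–(c).

**Lemma 4.4.** *Assume (C1)–(C3). Let $(\Theta,\mu,\omega)$ be as in Lemma 4.3 or the trivial choice. Let $\beta:\mathbb T\to[0,1]$ be continuous, with support contained in an open set $O$. Suppose that for some $\lambda<1$ and all large $n$,*
$$\frac{An\,k(t)}{m\Theta'(t)}\le\lambda\log m\quad\text{and}\quad m\kappa(t)\le C\Theta'(t)\tag{4.5}$$
*whenever $\Theta(t)/\mu\in O$ and $d(t)\ge n^{-2}$. Then there are constants $\Delta_n\to0$ such that, with probability tending to one, every feasible $\mathbf w$ satisfies*
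$$\mathbf w\big(\omega\,\beta(\Theta/\mu)\big)\le\Delta_n\,\mathbf w(\omega).$$

*Proof. Step 1: holes.* Choose $A_1>A$ and $\gamma>0$ with $\lambda A_1/A<1-6\gamma$. Take $g,H$ from Lemma 4.1(c). Choose $\eta>0$ so that the closed $\eta$-neighborhood $H'$ of $H$ in the maximum norm has area less than $A_1$. Let $H'\subset[-R_0,R_0]^2$.

Use the coordinates $(x,y)=(ms,\Theta(t))$, taken modulo $(2m,2\mu)$, and call the integer points $(i,l)$ *sites*. By (C1)–(C3), property (a) and $m/\sqrt n\to0$, there are $\eta_n\to0$ such that, with probability tending to one, for all $j\le n$,
$$m|\hat S_j-S_j|\le\eta_nM_j,\quad|\Theta(\hat T_j)-\Theta(T_j)|\le\eta_n,\quad M_j\le m^\gamma,\quad d(T_j)\ge n^{-2}.\tag{4.6}$$

Say that a triple $(S,T,M)$ *blocks* $(i,l)$ if $M\le m^\gamma$, $d(T)\ge n^{-2}$, and one of the points $(x,y)=(\pm mS,\pm\Theta(T))$ satisfies either of the following:

- $(x-i,y-l)\in H'$;
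- $\eta_nM>\eta$, $|x-i|\le R_0+\eta_nM$ and $|y-l|\le R_0$.

On the event (4.6), if no observation blocks $(i,l)$, then $(i,l)+H$ contains no point of the reflected sample.

The four points have total intensity $k(t)/(m\Theta'(t))$ in the new coordinates. Also $(R_0+\eta_nM)\mathbf 1[\eta_nM>\eta]\le C\eta_n^2M^2$. Since $S$ is independent of $(T,M)$, a triple blocks $(i,l)$ with probability at most
$$A_1\sup\frac{k}{m\Theta'}+C\eta_n^2\sup\frac{\kappa}{m\Theta'},\tag{4.7}$$
where the suprema are over $|\Theta(t)-l|\le R_0$ and $d(t)\ge n^{-2}$.

Let $n'$ be an independent Poisson variable with mean $n+n^{2/3}$, so that $P(n'\ge n)\to1$. Let $\xi_{il}$ indicate that none of the first $n'$ triples blocks $(i,l)$. If $\beta(l/\mu)>0$, then (4.5) and (4.7) give $E\xi_{il}\ge m^{-1+5\gamma}$ for large $n$. Define
$$c_{il}=\beta(l/\mu)\frac{\xi_{il}}{E\xi_{il}},\qquad h_0(s,t)=\sum_{(i,l)\in\mathbb Z^2}c_{il}\,g(ms-i,\Theta(t)-l),$$
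with $c_{il}$ extended periodically. With probability tending to one, $h_0\ge0$ on the reflected sample.

*Step 2: margins.* We use the coloring argument of Janson (2004) [10]. The set of triples blocking a given site meets the corresponding sets of only $O(m^\gamma)$ other sites. We can thus split the sites into $O(m^\gamma)$ classes, within each of which these sets are disjoint. By the Poisson property, the $\xi_{il}$ in a class are independent.

Let $a_{il}$ be nonrandom, with $|a_{il}|\le C/m$ and $\sum_{\rm sites}|a_{il}|\le C$. The variables $a_{il}(c_{il}-Ec_{il})$ are bounded by $Cm^{-5\gamma}$, and their variances sum to at most $Cm^{-5\gamma}$. Bernstein's inequality at level $m^{-2\gamma}$ in each class gives
$$P\Big(\Big|\sum_{\rm sites}a_{il}(c_{il}-Ec_{il})\Big|>Cm^{-\gamma}\Big)\le Cm^\gamma e^{-cm^\gamma}.\tag{4.8}$$

Put $\bar g(y)=\int g(x,y)\,dx$. Poisson summation gives $\sum_ig(x-i,y)=\bar g(y)$ and $\sum_l\bar g(y-l)=-1$. Now
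$$\langle h_0\rangle_s=\sum_{l\in\mathbb Z}\Big(\frac1{2m}\sum_{i=1}^{2m}c_{il}\Big)\bar g(\Theta(t)-l).$$
Apply (4.8) to each inner average and use the uniform continuity of $\beta$. With probability tending to one,
$$\langle h_0\rangle_s=-\beta(\Theta(t)/\mu)+o(1)\quad\text{uniformly in }t.\tag{4.9}$$

For fixed $s$, the average $\langle\omega h_0\rangle_t$ is a linear form in the $c_{il}$. Its coefficients meet the requirements of (4.8), because $\omega\le C$, $\Theta'\ge cm$ and $g$ decays rapidly. Its expectation does not depend on $s$, since $Eh_0=\sum_l\beta(l/\mu)\bar g(\Theta(t)-l)$. Apply (4.8) on a grid of mesh $m^{-3}$ and use $|\partial_sh_0|\le Cm^2$. With probability tending to one,
$$\sup_s|\langle\omega h_0\rangle_t-\langle\omega h_0\rangle|\le Cm^{-\gamma}.\tag{4.10}$$

*Step 3: a separating polynomial.* As a function of $(x,y)$, $h_0$ is periodic with spectrum in $[-\pi,\pi]^2$. Hence
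$$h_0=\sum_{|p|\le m,\ |q|\le\mu}\alpha_{pq}e^{\mathrm i\pi ps}e^{\mathrm i\pi q\Theta(t)/\mu},\qquad|\alpha_{pq}|\le\|h_0\|_\infty\le Cm.$$
Replace the last exponential by $e_q(t)$, take the real part, and add $1/m$. This gives a function $h$ with $h_0\le h\le h_0+2/m$ and $\omega h\in\mathcal T_m$. Set
$$e(s)=\langle\omega h\rangle_t-\langle\omega h\rangle,\qquad f=\omega\,(h-e+\|e\|_\infty).$$
Then $f\in\mathcal T_m$ is nonnegative on the reflected sample, and $\langle f\rangle_t$ is constant. By (4.1), every feasible $\mathbf w$ satisfies
$$0\le\mathbf w(f)=\mathbf w(\langle f\rangle_s)=\mathbf w\big(\omega\,(\langle h\rangle_s+\|e\|_\infty)\big).$$
The result follows from (4.9) and (4.10). ∎

**Proof of Theorem 2.1(a).** If the origin is not interior to the convex hull, there is a nonzero function
$$f(s,t)=\boldsymbol\zeta^\top(\Phi_m(s)\otimes\Phi_m(t))$$
that is nonnegative on the reflected sample. We construct events $\Omega_n$ with $P(\Omega_n)\to1$ on which this is impossible for large $n$.

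Choose $\delta>0$ and $A_0$ so that, with $\sigma=\pi(1+2\delta)$, we have $A/\rho<A_0<A\pi^2/\sigma^2$. Put $\lambda=\rho A_0/A>1$. Choose a smooth probability density $b\le(1+\delta)k$ with compact support $J_0\subset\{t\in(0,1):k(t)>0\}$. Let $J_1$ be a compact neighborhood of $J_0$ in the same open set. Let $K$ be the distribution function of $T$.

*Step 1: few strips contain a large hole.* Let $R=\lfloor(\log m)^{1/5}\rfloor$. A *pattern* is a union of closed squares of the grid $R^{-1}\mathbb Z^2$ that lies in $[-R,R]^2$ and has area at least $A_0$. There are at most $2^{4R^4}=m^{o(1)}$ patterns. Consider the points
$$(\pm mS_j+2mp,\ mK(T_j)),\qquad p\in\mathbb Z,\quad j\le n,\quad M_j\le R.\tag{4.11}$$
For each integer $l$ in $\{\lfloor mK(t)\rfloor:t\in J_0\}$, fix $\tau_l\in J_0$ with $\lfloor mK(\tau_l)\rfloor=l$. Call $l$ *bad* if, for some integer $i$, the translate of some pattern by $(i,l)$ contains none of the points (4.11).

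For large $n$, $|mK(t)-l|\le R$ implies $t\in J_1$, where $P(M>R\mid T=t)\le C/R^2$. The pair $(S,K(T))$ is uniform on the unit square. If $i$ is at distance at least $R$ from $m\mathbb Z$, one observation therefore supplies a point of a given translate with probability at least $(1-o(1))A_0/m^2$. For the remaining $O(R)$ residues of $i$ modulo $2m$, half of this bound is valid. Hence, uniformly in $l$,
$$P(l\text{ is bad})\le m^{o(1)}(m^{1-\lambda}+m^{-\lambda/2}).$$

Let $\Omega_n$ be the event that at most $m/R^2$ integers are bad and that
$$m|\hat S_j-S_j|+m|\hat T_j-T_j|\le1/R\quad\text{whenever }M_j\le R.\tag{4.12}$$
Markov's inequality, (C3) and $mR^2/\sqrt n\to0$ give $P(\Omega_n)\to1$.

*Step 2: a local limit.* Suppose that for infinitely many $n$ some outcome in $\Omega_n$ admits an $f$ as above. Fix these outcomes and put
$$\tilde f(s,t)=f(s,t)\prod_{l\ \rm bad}(\cos\pi t-\cos\pi\tau_l)^{2R}.$$
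This function is nonnegative on the reflected sample, and $\langle\tilde f\rangle_s=0$. It is a polynomial in $\cos\pi t$ of degree at most $m'=\lfloor m+2m/R\rfloor$. For complex $t$, define
$$V(t)=\langle|\tilde f(\cdot,t)|\rangle_s,\qquad U(t)=\int_0^1\log|\cos\pi t-\cos\pi u|\,b(u)\,du.$$

We use the standard maximum principle for weighted polynomials; see Saff and Totik (1997) [19]. Regard $U$ and $V$ as functions of $\cos\pi t$. Then $\log V$ is subharmonic, being the logarithm of the norm of an $L^1$-valued polynomial. The function $U$ is continuous, and it is harmonic off $\cos(\pi J_0)$. The difference $\log V-m'U$ is bounded above near infinity. It therefore attains its maximum over $\mathbb C$ at some $t_n\in J_0$, and $V(t_n)>0$.

Write $b(u)=1+\sum_{q\ge1}b_q\cos\pi qu$, where the $b_q$ decrease rapidly. Expanding the logarithm gives
$$U(x+\mathrm iy)=-\log2+\pi|y|-\sum_{q\ge1}\frac{b_q}q\,e^{-\pi q|y|}\cos\pi qx.$$
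With $U'$ the derivative along the real axis, it follows that, uniformly in $n$,
$$U(t_n+z)=U(t_n)+U'(t_n)\,\mathrm{Re}\,z+\pi b(t_n)|\mathrm{Im}\,z|+O(|z|^2).\tag{4.13}$$

Put $k_n=k(t_n)\ge c$. For $v\in\mathbb T$, define
$$\Psi_{n,v}(x,y)=\frac1{V(t_n)}\,\tilde f\Big(v+\frac xm,\ t_n+\frac y{mk_n}\Big)\exp\Big(-\frac{m'U'(t_n)y}{mk_n}\Big).$$
Clearly $E_v|\Psi_{n,v}(0)|=1$ and $E_v\Psi_{n,v}=0$. A trigonometric polynomial $\varphi$ of degree $m$ satisfies $\langle|\varphi(\cdot+\mathrm iu)|\rangle\le e^{\pi m|u|}\langle|\varphi|\rangle$ for real $u$, by the monotonicity of integral means. Together with the choice of $t_n$ and (4.13), this gives
$$E_v|\Psi_{n,v}(x,y)|\le\exp\Big\{\pi|\mathrm{Im}\,x|+\pi(1+\delta)\frac{m'}m|\mathrm{Im}\,y|+\frac{C|y|^2}m\Big\}.$$
Lemma 4.2 applies with $Y_n=\sqrt m$. Along a subsequence, $c_n\Psi_{n,v_n}\to\phi$ with $|\{\phi<0\}|>A_0$.

*Step 3: the contradiction.* Let $l_n=\lfloor mK(t_n)\rfloor$. The numbers $y_n=mk_n(\tau_{l_n}-t_n)$ are bounded. Suppose that $l_n$ is bad infinitely often. For these $n$, $\Psi_{n,v_n}$ vanishes to order at least $2R$ on the line $y=y_n$. Since $R\to\infty$, the limit $\phi$ vanishes to infinite order on a line $y=y_*$. Then $\phi\equiv0$, which is false. Thus $l_n$ is eventually not bad.

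Choose a compact set $H\subset\{\phi<0\}$ with $|H|>A_0$. For large $n$, $\Psi_{n,v_n}<0$ on a fixed neighborhood of $H$. The grid squares meeting $H+(mv_n,mK(t_n))$ form the translate of a pattern by $(\lfloor mv_n\rfloor,l_n)$. They therefore contain one of the points (4.11).

For the corresponding index $j$ we have $|T_j-t_n|=O(1/m)$. Uniform continuity of $k$ on $J_1$ gives
$$m\{K(T_j)-K(t_n)\}=mk_n(T_j-t_n)+o(1).$$
By (4.12), the point $\big(m(\pm\hat S_j+2p-v_n),\ mk_n(\hat T_j-t_n)\big)$ lies within $o(1)$ of $H$. Hence $\tilde f(\hat S_j,\hat T_j)<0$, a contradiction. ∎

**Proof of Theorem 2.1(b).** Choose $\delta$ and $\lambda$ with $\rho/(1-2\delta)<\lambda<1$, and take $(\Theta,\mu,\omega)$ from Lemma 4.3. Property (d) gives (4.5) with $O=\mathbb T$. By Lemma 4.4 with $\beta=1$, with probability tending to one every feasible $\mathbf w$ satisfies $\mathbf w(\omega)\le\Delta_n\mathbf w(\omega)$. Since $\omega>0$, no feasible vector exists once $\Delta_n<1$. ∎

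**Proof of Theorem 2.2.** Choose a symmetric open set $O\subset\mathbb T$ containing $J$, whose closure avoids the integers and satisfies $\rho\sup_Ok<1$. Take an even continuous $\beta:\mathbb T\to[0,1]$, supported in $O$ and equal to one near $J$. Condition (4.5) holds for the trivial choice. By Lemma 4.4, with probability tending to one, $\sum_jw_j\beta(\hat T_j)\le\Delta_n$ for all feasible $\mathbf w$. By (C3), with probability tending to one, $\beta(\hat T_j)=1$ whenever $T_j\in J$. ∎

**Proof of Theorem 2.3.** Suppose first that $\rho>2$. Choose $A_0<A$ with $\lambda=\rho A_0/A>2$. Define $R$ and the patterns as in the proof of Theorem 2.1(a), and now use the points $(\pm mS_j,\pm mT_j)+2m\mathbb Z^2$.

Modulo periods, each pattern has $O(m^2)$ integer translates. Of these, $O(mR)$ come within distance $R$ of one line of reflection, and $O(R^2)$ come within distance $R$ of two. Folding at one such line reduces area by a factor of at most two. So the probability that some translate of some pattern is empty is at most
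$$m^{o(1)}(m^{2-\lambda}+m^{1-\lambda/2}+m^{-\lambda/4})\to0.$$

If the EL-weights do not exist, some nonzero cosine polynomial $f\in\mathcal T_m$ with $\langle f\rangle=0$ is nonnegative on the reflected sample. Suppose that this happens for infinitely many $n$ at outcomes where (4.12) holds and no translate is empty. Apply Lemma 4.2 with $\sigma=\pi$ to
$$\Psi_{n,v}(z)=f(v+z/m)/\langle|f|\rangle,\qquad v\in\mathbb T^2.$$
We obtain a compact set $H$ with $|H|>A_0$ such that, along a subsequence, $\Psi_{n,v_n}<0$ on a fixed neighborhood of $H$. The grid squares meeting $H+mv_n$ contain one of the points. By (4.12), $f$ is then negative at a point of the reflected sample, a contradiction.

Suppose now that $\rho<2$, and choose $A_1>A$ with $\lambda=\rho A_1/A<2$. Define blocking and the $\xi_{il}$ as in Step 1 of Lemma 4.4, with the trivial choice. By (4.7), $E\xi_{il}\ge m^{-\lambda-o(1)}$. Since $M=1$, there are at least $cm^2$ sites whose indicators are independent. With probability tending to one, one of them has $\xi_{il}=1$.

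For this site, the periodization $f$ of $g(ms-i,mt-l)$ belongs to $\mathcal T_m$, is nonnegative on the reflected sample, and has $\langle f\rangle=-1/(4m^2)$. A vector feasible for the enlarged constraints would satisfy $0\le\mathbf w(f)=\langle f\rangle<0$. Hence there is none. ∎

## References

[1] Barbe, P., Genest, C., Ghoudi, K. and Rémillard, B. (1996). On Kendall's process. *J. Multivariate Anal.* **58**, 197–229.

[2] Berdysheva, E. E. (1999). Two related extremal problems for entire functions of several variables. *Math. Notes* **66**, 271–282.

[3] Chen, S. X., Peng, L. and Qin, Y.-L. (2009). Effects of data dimension on empirical likelihood. *Biometrika* **96**, 711–722.

[4] Edwin, R. (2026). Fourier inequalities and sign uncertainty II. arXiv:2611.08224.

[5] Giné, E. and Koltchinskii, V. (2006). Concentration inequalities and asymptotic results for ratio type empirical processes. *Ann. Probab.* **34**, 1143–1216.

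[6] Gorbachev, D. V., Ivanov, V. I. and Tikhonov, S. Yu. (2020). Uncertainty principles for eventually constant sign bandlimited functions. *SIAM J. Math. Anal.* **52**. arXiv:1904.11328.

[7] Haberman, S. J. (1984). Adjustment by minimum discriminant information. *Ann. Statist.* **12**, 971–988.

[8] Hayakawa, S., Lyons, T. and Oberhauser, H. (2023). Estimating the probability that a given vector is in the convex hull of a random sample. *Probab. Theory Related Fields* **185**. arXiv:2101.04250.

[9] Hjort, N. L., McKeague, I. W. and Van Keilegom, I. (2009). Extending the scope of empirical likelihood. *Ann. Statist.* **37**, 1079–1111.

[10] Janson, S. (2004). Large deviations for sums of partly dependent random variables. *Random Structures Algorithms* **24**, 234–248.

[11] Kunis, S. (2026). Positive quadrature and mobile sampling of multivariate trigonometric polynomials. arXiv:2608.11915.

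[12] Logan, B. F. (1983). Extremal problems for positive-definite bandlimited functions. II. Eventually negative functions. *SIAM J. Math. Anal.* **14**, 253–257.

[13] Mhaskar, H. N., Narcowich, F. J. and Ward, J. D. (2001). Spherical Marcinkiewicz–Zygmund inequalities and positive quadrature. *Math. Comp.* **70**, 1113–1130.

[14] Migliorati, G. and Nobile, F. (2022). Stable high-order randomized cubature formulae in arbitrary dimension. *J. Approx. Theory* **275**. arXiv:1812.07761.

[15] Neumayer, S., Schäfer, M. and Ullrich, T. (2026). Random nodes with positive weights: Richter–Tchakaloff rules and optimal positive quadrature. arXiv:2610.32699.

[16] Owen, A. B. (1990). Empirical likelihood ratio confidence regions. *Ann. Statist.* **18**, 90–120.

[17] Peng, H. and Schick, A. (2013). Empirical likelihood approach to goodness of fit testing. *Bernoulli* **19**, 954–981.

[18] Qin, J. and Lawless, J. (1994). Empirical likelihood and general estimating equations. *Ann. Statist.* **22**, 300–325.

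[19] Saff, E. B. and Totik, V. (1997). *Logarithmic Potentials with External Fields*. Springer, Berlin.

[20] Shen, X. and Xu, L. (2026). An improved dimensional growth rate for empirical likelihood. arXiv:2612.22418.

[21] Wagner, U. and Welzl, E. (2001). A continuous analogue of the upper bound theorem. *Discrete Comput. Geom.* **26**, 205–219.

[22] Wang, S. and Peng, H. (2023). Improving estimation efficiency in structural equation models by an easy empirical likelihood approach. arXiv:2301.09704.

[23] Wendel, J. G. (1962). A problem in geometric probability. *Math. Scand.* **11**, 109–111.
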